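# Excitation-Optimal Low-Depth Quantum State Preparation with Applications to Memory Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spacetime allocation charges a qubit for every layer in which it is not in $|0\rangle$, however small its amplitude on $|1\rangle$. We ask what an arbitrary $n$-qubit state costs when each qubit is instead charged its probability of being excited, a quantity we call *spacetime occupancy*. Bucket-brigade methods give $O(n^2)$. We show that the answer is $\Theta(n\log n)$ for circuits with mid-circuit measurements. For unitary circuits it is $n^{1+o(1)}$, and it is again $\Theta(n\log n)$ if idling is free. Our protocols are exact and garbage-free, with depth $O(n)$, $O(2^n/n)$ qubits and spacetime allocation $O(2^n)$. The saving comes from interference: protocols that only rotate fresh qubits and route them need $\Omega(n^2)$. As applications, we obtain an unconditional quantum advantage for table lookup, with $\Theta(n\log n)$ excited wires against $\Theta(n^2)$, and we lower the infidelity of unencoded state preparation and memory queries under loss and dephasing at rate $\gamma$ from $O(\gamma n^2)$ to $\gamma n^{1+o(1)}$.

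## 1 Introduction

Many quantum algorithms begin by loading classical data into a state

$$|\psi\rangle=\sum_{x\in\{0,1\}^n}\psi_x|x\rangle ,\qquad N=2^n .$$

With arbitrary one- and two-qubit gates, this takes $\Theta(N)$ gates, and the optimal depth $\Theta(n)$ is reached with $\Theta(N/n)$ qubits [2, 3]. Gui et al. [1] introduced a further measure, the *spacetime allocation* (SA), which adds up the time that each qubit spends outside $|0\rangle$. Its optimal value is $\Theta(N)$. One of their motivations was that active qubits are exposed to noise.

Whether a qubit is in $|0\rangle$, however, can differ between the branches of a superposition. A photon spread over $N$ modes makes all of them active, although there is only one photon to lose. This suggests charging each qubit, in each layer, its probability of being in $|1\rangle$. We call the total the **spacetime occupancy** (SO). If an idle stretch is charged once, regardless of its length, we obtain the **wire occupancy** (WO). How small can these be for an arbitrary state?

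Writing down an $n$-bit string already costs about $n$. The bucket brigade [4–6] keeps $O(n)$ excitations for $O(n)$ layers and so costs $O(n^2)$. This quadratic cost looks unavoidable, because $n$ address bits must apparently each cross a tree of height $n$. We show that it is unavoidable for classical routing, and that interference removes it.

| Protocol | Qubits | SO | WO |
|---|---|---|---|
| Gui et al. [1] | $O(N)$ | $\Theta(N)$ | $\Theta(N)$ |
| Yuan and Zhang [3] | $O(N/n)$ | $O(N)$ | $O(N)$ |
| Bucket brigade, Zhang [6] | $O(N)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| **This work (a), adaptive** | $O(N/n)$ | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
| **This work (b), unitary** | $O(N/n)$ | not optimized | $\Theta(n\log n)$ |
| **This work (c), unitary** | $O(N/n)$ | $n2^{O(\sqrt{\log n})}$ | $n2^{O(\sqrt{\log n})}$ |

*Table 1: Worst-case costs. Every row has depth $O(n)$ and $\mathrm{SA}=O(N)$. The occupancies of earlier protocols are our own evaluation (Sec. 2.4).*

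Our results are as follows.

1. Almost all sign states require $\mathrm{SO}\ge\mathrm{WO}=\Omega(n\log n)$. This holds even with constant error, garbage, measurements, and unlimited depth and width (Sec. 2.3).
2. Every state can be prepared with the costs in Table 1 (Sec. 3).
3. Classical table lookup, and exact state preparation in the style of [1, 6], require $\mathrm{WO}=\Omega(n^2)$ (Sec. 4).
4. These results apply to quantum random access memory (QRAM) and to noisy hardware (Sec. 5).

One gap remains. For unitary circuits that pay for idling, we determine the optimum only up to a factor $2^{O(\sqrt{\log n})}$.

The protocol rests on the following idea. A single excitation can be spread over many qubits, with any amplitudes, at cost $O(n)$. Reading the bits of its position $x$ is also cheap, if done by repeated halving. The expensive step is to erase the excitation afterwards, which seems to require sending all those bits back to it. We instead pass it through a Hadamard network. It emerges at a new position $y$ and remembers $x$ only through the sign $(-1)^{x\cdot y}$, which we cancel by *reading* $y$. No address bit ever has to travel to the excitation.

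Several ingredients are borrowed. The division into state preparation (SP) and controlled state preparation (CSP) is from [1]. Clearing a redundant register by a Hadamard transform and a phase correction is standard, and Buhrman et al. [10] use it to clear a binary index when converting to unary. We also use measurement-based uncomputation [13] and reversible pebbling [11, 12]. To our knowledge, the occupancy bounds are new.

## 2 Background

### 2.1 Quantum Gates

A circuit consists of layers of operations on disjoint sets of at most three qubits, with all-to-all connectivity. In a *unitary* circuit every operation is unitary. In an *adaptive* circuit an operation may also measure one qubit in any basis and reset it to $|0\rangle$. The choice of unitary or basis may depend on earlier outcomes, but the qubits on which each operation acts are fixed in advance. Logarithms are base 2.

Our protocols use only one- and two-qubit operations. These include controlled single-qubit gates and *beam splitters*, which fix $|00\rangle$ and $|11\rangle$ and act on the span of $|10\rangle,|01\rangle$. It matters that these gates, and $X$-basis measurements, count as elementary. Their usual decompositions rotate empty qubits and so increase the occupancy.

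### 2.2 Spacetime Occupancy

Let $p_{i,t}$ be the probability, averaged over measurement outcomes, that qubit $i$ would be found in $|1\rangle$ after $t$ layers. A *wire* $w$ is a maximal stretch of a qubit's history that contains no operation. Along it, $p_{i,t}$ has a constant value $p_w$. Define

$$\mathrm{SO}=\sum_{i,t}p_{i,t},\qquad \mathrm{WO}=\sum_w p_w .$$

For state preparation, which starts from all zeros, $\mathrm{WO}\le\mathrm{SO}\le\mathrm{SA}$.

For the lower bounds, view the circuit as a graph whose edges are wires. Its nodes are the operations together with $n$ *terminals*, one at the end of each data qubit. Terminals have *activity* $q_g=1$. For an operation $g$, the activity $q_g$ is the sum of $p_w$ over its at most six wires. Then

$$Q:=\sum_g q_g\le 2\,\mathrm{WO}+n. \tag{1}$$

For an integer $r\ge1$, a node is *rare at level $r$* if $q_g\le2^{-r}$, and *common* otherwise. At most $Q2^r$ nodes are common.

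### 2.3 Lower Bounds

The common nodes are too few to describe a generic state, so many excitations must pass between common and rare nodes. We will show that about $n/r$ must do so at level $r$.

Throughout, we store measurement outcomes coherently in a record register, so that the circuit is a sequence of isometries. The first lemma is a variant of the quantum union bound [14].

**Lemma 2.1.** *Let a sequence of isometries produce the unit vector $\Phi$. Insert $\mathrm{diag}(1,1-\gamma)$, with $0\le\gamma\le1$, at locations whose excitation probabilities in the original run sum to $\mu$. The new output $\Phi'$ satisfies*

$$\|\Phi-\Phi'\|^2\le\gamma\mu,\qquad \mathrm{Re}\langle\Phi|\Phi'\rangle\ge1-2\gamma\mu .$$

*Proof.* Let $a$ and $a-e$ be the current vectors in the original and modified runs. Isometries preserve $\|e\|$ and $\langle a|e\rangle$. At an insertion, let $P$ project the qubit onto $|1\rangle$ and let $p=\|Pa\|^2$. The new difference is $e'=(I-P)e+(1-\gamma)Pe+\gamma Pa$. Convexity and the bound $|\langle Pa|Pe\rangle|\le(p+\|Pe\|^2)/2$ give

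$$\|e'\|^2\le\|e\|^2+\gamma\big(p-\|Pe\|^2\big),$$

$$\mathrm{Re}\langle a|e'\rangle\le\mathrm{Re}\langle a|e\rangle+\tfrac\gamma2\big(3p+\|Pe\|^2\big).$$

Thus $\|e\|^2$ grows by at most $\gamma p$, and $\mathrm{Re}\langle a|e\rangle+\|e\|^2/2$ grows by at most $2\gamma p$. Both start at zero. ∎

Let $\omega$ list all measurement outcomes and the final computational-basis values of the non-data qubits. For fixed $\omega$, the circuit is a tensor network with $n$ open legs. Given a set $C$ of wires and $s\in\{0,1\}^C$, let $\phi_{\omega,s}\in\mathbb C^N$ be its value when those wires are fixed to $s$. Then $\Phi=\sum_{\omega,s}|\omega\rangle\otimes\phi_{\omega,s}$ purifies the output.

**Lemma 2.2.** *Let $\mu=\sum_{w\in C}p_w$ and $T=\lceil1200(\mu+1)\rceil$. Let $V_\omega$ be the span of the $\phi_{\omega,s}$ with Hamming weight $|s|\le T$. Then $\Phi$ is within distance $0.1$ of $\mathcal V=\bigoplus_\omega|\omega\rangle\otimes V_\omega$.*

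*Proof.* Apply Lemma 2.1 to the wires of $C$ with $\gamma=1/(400(\mu+1))$. This gives $\|\Phi-\Phi'\|\le0.05$.

We can also produce $\Phi'$ with a counter in the unit state $|c\rangle\propto\sum_{j\ge0}(1-\gamma)^j|j\rangle$. Let $S|j\rangle=|j-1\rangle$ and $S|0\rangle=0$, so that $S|c\rangle=(1-\gamma)|c\rangle$. Let each wire of $C$ control one application of $S$. The resulting process has norm at most one and outputs $\Phi'\otimes|c\rangle$.

Now delete the terms $j>T$ from the initial counter. The output moves by at most $(1-\gamma)^{T+1}\le e^{-3}<0.05$. It then lies in $\mathcal V\otimes\ell^2$, because $S^{|s|}$ annihilates the truncated counter whenever $|s|>T$. Hence $\Phi'$ is within $0.05$ of $\mathcal V$. ∎

For $f:\{0,1\}^n\to\{0,1\}$, define the *sign state* $|\psi_f\rangle=N^{-1/2}\sum_x(-1)^{f(x)}|x\rangle$. We will use Warren's bound [15]: $N$ real polynomials of degree at most $d$ in $P\le N$ variables take at most $(8edN/P)^P$ sign patterns in $\{-,0,+\}^N$.

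**Theorem 2.3.** *For all but a $2^{-\Omega(N)}$ fraction of functions $f$, every adaptive circuit whose data qubits end in a state $\rho$ with $\langle\psi_f|\rho|\psi_f\rangle\ge0.9$ has $\mathrm{WO}=\Omega(n\log n)$.*

*Proof.* By Eq. (1) we may assume $Q\le n^2$. Let $C_r$ be the set of wires that join a common node to a rare node at level $r$, and let $\mu_r=\sum_{w\in C_r}p_w$. A wire of $C_r$ with common end $g$ has $p_w\le2^{-r}<q_g$. Therefore

$$\sum_r\mu_r\le\sum_g6\sum_{r:\,2^{-r}<q_g}2^{-r}\le12Q. \tag{2}$$

Suppose that some $r$ with $\log n\le r\le n/6$ satisfies

$$\mu_r+1\le \frac{n}{10^4\,r}. \tag{3}$$

We show that this confines $f$ to a small set that does not depend on the circuit.

Apply Lemma 2.2 with $C=C_r$. Projecting the data qubits of $\Phi$ onto $\psi_f$ gives $\sum_\omega\alpha_\omega|\omega\rangle\otimes\psi_f$ with $\sum_\omega|\alpha_\omega|^2\ge0.9$, and it moves $\Phi$ by at most $\sqrt{0.1}$. So

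$$\sum_\omega|\alpha_\omega|^2\,\mathrm{dist}(\psi_f,V_\omega)^2\le\big(0.1+\sqrt{0.1}\big)^2<0.18 .$$

Hence there are $\omega$ and $v\in V_\omega$ with $\|v-\psi_f\|^2<1/4$. The sign of $\mathrm{Re}\,v_x$ then equals $(-1)^{f(x)}$ for more than $3N/4$ values of $x$.

Fixing $s$ disconnects the common nodes from the rare ones. The terminals are common, so the rare nodes contribute only a scalar. Thus

$$v=\sum_{|s|\le T}a_su_s,$$

where $a_s\in\mathbb C$ and $u_s\in\mathbb C^N$ is the contraction of the common nodes alone. There are at most $n^22^r\le2^{3r}\le\sqrt N$ common nodes. By Eq. (3), for large $n$ the number of coefficients $a_s$ is at most

$$(6\cdot2^{3r}+1)^T\le2^{4rT}\le\sqrt N.$$

There are $2^{O(n\sqrt N)}$ choices for $T$ and for the wiring of the common nodes. Fix one, and treat the $a_s$ and all entries of the common tensors as free variables. Each $\mathrm{Re}\,v_x$ is then a polynomial of degree at most $\sqrt N+1$ in $O(\sqrt N)$ real variables. By Warren's bound, only $2^{O(n\sqrt N)}$ sign patterns arise in total. Each is within Hamming distance $N/4$ of at most $2^{0.82N}$ sign vectors. So Eq. (3) is possible for only a $2^{-\Omega(N)}$ fraction of functions.

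For every other $f$, Eq. (2) gives

$$12Q\ge\sum_{\log n\le r\le n/6}\Big(\frac n{10^4\,r}-1\Big)=\Omega(n\log n),$$

and Eq. (1) completes the proof. ∎

### 2.4 Upper Bounds in Prior Work

The LOADF subroutine of [1] copies its flags onto $\Theta(N)$ qubits, so the occupancy of that protocol is of the same order as its allocation. Zhang's two-qubit-per-node protocol [6] has $O(n)$ excitations in each of $O(n)$ layers. Theorem 4.3 shows that the resulting $O(n^2)$ bound is tight for it.

The quadratic scale recurs in QRAM. The bucket brigade has infidelity $O(\gamma n^2)$ at error rate $\gamma$ [5]. The quantum-walker design [7] moves $O(n)$ walkers for $O(n)$ steps. The passive design [8] keeps $O(n)$ excitations for time $O(n^2)$, and $\Theta(n^2)$ of its qubits can affect a given address.

Wire occupancy is a relative of the *energy complexity* of Boolean circuits, studied by Vaintsvaig, Kasim-Zade, and Lozhkin and Shupletsov (see [9]). That measure counts the gates that output 1 and is $O(n)$ for every function over the standard basis. It allows a gate to drive exponentially many wires for free, whereas here each wire is charged.

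## 3 SP+CSP+CONVERT State Preparation

An *$\ell$-bit unary register* has $2^\ell$ qubits, labelled by $\ell$-bit strings. In the state $|e_x\rangle$, only qubit $x$ is excited. Set

$$k=\lceil\log(n\log n)\rceil,\qquad m=n-k,\qquad M=2^m,$$

so that $2^k/k=\Theta(n)$ and $kM=\Theta(N/n)$. Write $|\psi\rangle=\sum_{u\in\{0,1\}^m}\alpha_u|u\rangle|\chi_u\rangle$ with unit $k$-qubit states $|\chi_u\rangle$. The protocol is

$$|0\rangle\xrightarrow{\ \mathrm{SP}\ }\sum_u\alpha_u|e_u\rangle\xrightarrow{\ \mathrm{CSP}\ }\sum_u\alpha_u|e_u\rangle|\chi_u\rangle\xrightarrow{\ \mathrm{CONVERT}\ }|\psi\rangle .$$

It has the three versions (a), (b) and (c) of Table 1, and uses two subroutines constructed in App. A.

- **FOLD** adds to a second unary register, modulo 2, a copy of the first with $L$ of its label bits deleted.
- **CASCADE** applies FOLD repeatedly to an $\ell$-bit unary register, until each label bit has been copied to a qubit of its own. It leaves its intermediate registers in place.

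| Subroutine | Depth | (a) | (b) | (c) |
|---|---|---|---|---|
| FOLD | $O(L)$ | $\mathrm{SO}=O(L)$ | $\mathrm{WO}=O(L)$ | $\mathrm{SO}=O(\kappa L)$ |
| CASCADE | $O(\ell)$ | not used | $\mathrm{WO}=O(\ell\log\ell)$ | $\mathrm{SO}=O(\kappa\ell\log\ell)$ |

*Table 2: Subroutine costs, where $\kappa=4^{\sqrt{\log n}}$. Each uses a number of ancillas linear in the size of its source register.*

### 3.1 SP and CSP Circuit Structure

SP is the usual unary loader [16]. Excite one qubit of an $m$-bit unary register $A$. Then apply a binary tree of beam splitters, each of which divides an amplitude between its two subtrees. This takes $m+1$ layers, with one excitation throughout.

For CSP we use the result of Sun et al. [2] that any $k$-qubit state can be prepared without ancillas in depth $O(2^k/k)$, using CNOT and single-qubit gates. For each $u$, allocate a block $B_{u,1},\dots,B_{u,k}$, and copy qubit $u$ of $A$ into flags $F_{u,1},\dots,F_{u,k}$ with CNOTs. On block $u$, run the circuit for $|\chi_u\rangle$, with its global phase absorbed into one gate. Control each single-qubit gate on $B_{u,j}$ by $F_{u,j}$.

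On the branch $|e_u\rangle$, block $u$ ends in $|\chi_u\rangle$. All other blocks stay empty, since their CNOTs act on zeros. So far CSP has used $O(n)$ layers with $O(k)$ excitations.

Next we move the block to the last $k$ data qubits, $D_1,\dots,D_k$. For each $j$, regard $(B_{u,j})_u$ as an $m$-bit unary register that holds at most one excitation. A FOLD that deletes all $m$ bits adds its parity to $D_j$. On the branch $|e_u\rangle$, this is a CNOT from $B_{u,j}$ to $D_j$.

Apply this FOLD a second time, conjugated by a Hadamard gate on $D_j$ and by flag-controlled Hadamard gates on all the $B_{u,j}$. On the branch $|e_u\rangle$, this is the CNOT in the opposite direction. Together the two CNOTs move the qubit into $D_j$ and leave $B_{u,j}$ empty. Do this for all $j$ in parallel, and then uncopy the flags.

In total, CSP has depth $O(n)$ and uses $O(kM)$ qubits. Its cost is $O(kn)$ plus that of $2k$ FOLDs with $L=m$.

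### 3.2 CONVERT Circuit Structure

On an $\ell$-bit unary register, let BUTTERFLY consist of $\ell$ layers of beam splitters. Layer $j$ applies the Hadamard matrix to each pair of qubits whose labels differ only in bit $j$. There is one excitation throughout, and

$$\mathrm{BUTTERFLY}\,|e_x\rangle=2^{-\ell/2}\sum_y(-1)^{x\cdot y}|e_y\rangle. \tag{4}$$

Suppose another record of $x$ is used to cancel the sign in Eq. (4). The register is then in a uniform superposition that does not depend on $x$. A second BUTTERFLY takes it to $|e_0\rangle$, and one X gate empties it.

**Lemma 3.1.** *The map $|e_x\rangle|0^m\rangle\mapsto|0^M\rangle|x\rangle$ can be implemented coherently and exactly in depth $O(m)$ on $O(M)$ qubits, for $2\le m\le n$:*

*(a) adaptively, with $\mathrm{SO}=O(m\log m)$;*

*(b) unitarily, with $\mathrm{WO}=O(m\log m)$;*

*(c) unitarily, with $\mathrm{SO}=O(\kappa m\log^2m)$.*

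*The bounds hold for every superposition of the inputs.*

*Proof.* For (b), run CASCADE, copy the bits of $x$ to the output, and undo CASCADE. Apply BUTTERFLY. Run CASCADE again to expose the bits of $y$, apply CZ between $x_j$ and $y_j$ for every $j$, and undo CASCADE. The sign is now cancelled, so the unary register can be emptied. The four CASCADEs dominate the cost.

In that circuit $m$ output qubits idle for $\Theta(m)$ layers, which (a) and (c) cannot afford. They instead keep the information in a few excitations until the last moment, using the operation

$$\mathrm{SPLIT}:\ |e_{x'x''}\rangle\mapsto|e_{x'}\rangle|e_{x''}\rangle .$$

Here $x'$ and $x''$ are the two halves of an $\ell$-bit label, and the source register ends empty.

> **Algorithm 1: SPLIT on a register $R$**
>
> 1. FOLD $R$ onto fresh registers $R'$ and $R''$, which then hold $|e_{x'}\rangle$ and $|e_{x''}\rangle$.
> 2. Apply BUTTERFLY to $R$.
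> 3. In version (a):
>    - Measure and reset $R$ in the computational basis, obtaining $y=y'y''$.
>    - Apply Z to every qubit $u$ of $R'$ with $u\cdot y'$ odd, and to every qubit $u$ of $R''$ with $u\cdot y''$ odd.
> 4. In version (c):
>    - Run CASCADE on $R$, $R'$ and $R''$, delaying their starts so that they finish together.
>    - Apply CZ between $x_j$ and $y_j$ for all $j$ in one layer.
>    - Undo the three CASCADEs.
>    - Empty $R$ with BUTTERFLY and X.

Both versions cancel the sign in Eq. (4). In (a), all outcomes $y$ have amplitude of modulus $2^{-\ell/2}$ for every $x$, so coherence is preserved.

SPLIT has depth $O(\ell)$ and uses $O(2^\ell)$ qubits. In (a) it has $\mathrm{SO}=O(\ell)$. In (c), a register waiting for its CASCADE holds one excitation, so Table 2 gives $\mathrm{SO}=O(\kappa\ell\log\ell)$.

Now apply SPLIT in $\lceil\log m\rceil$ rounds, each time to all registers that have more than one label bit. Round $i$ involves $O(2^i)$ registers of $O(m2^{-i})$ bits and has depth $O(m2^{-i})$. Including idle registers, its occupancy is $O(m)$ in (a) and $O(\kappa m\log m)$ in (c). Summing over rounds gives the stated depth and occupancy. The number of qubits is $O\big(\sum_{i=0}^{\lceil\log m\rceil}2^i2^{\lceil m/2^i\rceil}\big)=O(M)$.

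At the end, each bit is held in a two-qubit register $|1-x_j\rangle|x_j\rangle$. Take the second qubit as output, and clear the first with a CNOT and an X gate. ∎

### 3.3 Overall Depth, Allocation and Occupancy

**Theorem 3.2.** *Every $n$-qubit state can be prepared exactly, with all ancillas returned to $|0\rangle$, in depth $O(n)$ on $O(N/n)$ qubits, and hence with $\mathrm{SA}=O(N)$, by each of the following:*

*(a) an adaptive circuit with $\mathrm{SO}=O(n\log n)$;*

*(b) a unitary circuit with $\mathrm{WO}=O(n\log n)$;*

*(c) a unitary circuit with $\mathrm{SO}=O\big(n\,4^{\sqrt{\log n}}\log^2n\big)$.*

*The occupancy bounds in (a) and (b) are optimal up to constant factors.*

*Proof.* Each stage has depth $O(n)$ and uses $O(kM)=O(N/n)$ qubits. SP costs $O(n)$. By Table 2, CSP costs $O(kn)$ in (a) and (b), and $O(\kappa kn)$ in (c). Lemma 3.1 bounds the cost of CONVERT, during which the $k$ finished data qubits add $O(kn)$. The upper bounds follow because $k=O(\log n)$. Optimality is Theorem 2.3. ∎

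## 4 The Cost of Routing Without Interference

We now show that classical routing cannot achieve these bounds. A *classical circuit* has gates that compute arbitrary functions, with at most three input and three output wires each. Every wire feeds at most one gate, so copying requires a gate. The $n$ terminals supply an input drawn from some distribution. We define $p_w$, WO, $Q$ and rare nodes as in Sec. 2.2, and call a wire *rare* if it touches a rare node.

**Lemma 4.1.** *For any classical circuit, input distribution and integer $R\ge1$, the probability that some wire that is rare at level $R$ carries a 1 is at most $24Q/R^2$.*

*Proof.* Fix a level $r$ and put $\tau=2^{-r}$. A rare gate maps the all-zero input to the all-zero output, since otherwise its activity would be at least 1.

Process the nodes in topological order. At any stage, take the rare wires produced so far that carry a 1, and join two of them if they touch the same processed rare gate. Call the connected components *clusters*. For a set $K$ of wires, let $P_K$ be the probability that $K$ is currently a cluster, and note that $P_K\le\tau$. Define the potential

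$$\Psi=\sum_K\varphi(P_K),\qquad\varphi(p)=p\ln(e\tau/p).$$

On $[0,\tau]$ the function $\varphi$ is nonnegative, subadditive and at most $\tau$. Initially $\Psi=0$.

A common node creates at most three singleton clusters and changes no others. It raises $\Psi$ by at most $3\tau$.

Consider a rare gate $g$. Let $\mathcal K$ be the family of possible clusters that contain an input wire of $g$, and let $\sigma=\sum_{K\in\mathcal K}P_K$. Then $\sigma\le q_g\le\tau$. For nonempty $\mathcal S\subseteq\mathcal K$, let $\pi_{\mathcal S}$ be the probability that the members of $\mathcal K$ present are exactly those in $\mathcal S$. Thus $P_K=\sum_{\mathcal S\ni K}\pi_{\mathcal S}$.

The family $\mathcal S$ determines the inputs of $g$, hence its outputs, and hence the single cluster that replaces $\mathcal S$. Other clusters are unaffected. Put $t_{\mathcal S}=\tau\prod_{K\in\mathcal S}(P_K/\tau)$. By subadditivity and $\ln z\le z-1$, the potential increases by at most

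$$
\begin{aligned}
\sum_{\mathcal S}\varphi(\pi_{\mathcal S})-\sum_{K\in\mathcal K}\varphi(P_K)
&=\sum_{\mathcal S}\pi_{\mathcal S}\Big(1-|\mathcal S|+\ln\frac{t_{\mathcal S}}{\pi_{\mathcal S}}\Big)\\
&\le\sum_{\mathcal S}t_{\mathcal S}-\sigma\\
&\le\tau\big(e^{\sigma/\tau}-1\big)-\sigma\ \le\ \frac{q_g^2}{\tau}.
\end{aligned}
$$

Let $\Psi_r$ be the final potential at level $r$. Summing the two geometric series for each node gives

$$\sum_{r\ge1}\Psi_r\le\sum_g\Big(\sum_{r:\,2^{-r}<q_g}3\cdot2^{-r}+\sum_{r:\,2^{-r}\ge q_g}2^rq_g^2\Big)\le8Q .$$

On the other hand, $\Psi_r$ is the expected sum of the positive numbers $\ln(e2^{-r}/P_K)$ over the final clusters $K$. Let $\beta$ be the probability in the statement. On that event, for every $r\le R$, some cluster $K$ contains a wire with $p_w\le2^{-R}$, and so $P_K\le2^{-R}$. Hence $\Psi_r\ge\beta(R-r+1)\ln2$. Summing over $r\le R$ gives $\beta R^2(\ln2)/2\le8Q$. ∎

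For the rest of this section let $R=\lfloor n/2\rfloor$. Call an input *quiet* if all wires that are rare at level $R$ carry 0. If $Q\le R^2/240$, then quiet inputs have probability at least $0.9$, and there are at most $n^2\sqrt N$ common nodes.

**Theorem 4.2.** *For almost all $f:\{0,1\}^n\to\{0,1\}$, every randomized classical circuit that computes $f$ on a uniform input with error at most $0.1$ has expected $\mathrm{WO}=\Omega(n^2)$. Every $f$ has a deterministic circuit with $\mathrm{WO}=O(n^2)$.*

*Proof.* By Markov's inequality we can fix the randomness so that the error is at most $0.2$ and WO is at most three times its expectation. Suppose that $Q\le R^2/240$. Delete the rare gates and replace the rare wires by 0. This preserves the output on quiet inputs, so the remaining circuit agrees with $f$ on at least $0.7N$ inputs. There are $2^{O(n^3\sqrt N)}$ such circuits, and each agrees this well with at most $2^{0.89N}$ functions. Hence $Q>R^2/240$ for almost all $f$.

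For the upper bound, compute every substring $x_i\cdots x_j$ in unary, in order of length. Each indicator is the AND of two indicators for the overlapping substrings that are one bit shorter, and it is used at most four times. Each of the $O(n^2)$ substrings therefore excites $O(1)$ wires. A balanced OR tree over the indicators of $f^{-1}(1)$ adds $O(n)$. ∎

Call a unitary preparation circuit *rotate-and-route* if each of its gates is of one of the following types:

1. a permutation of basis states, with phases;
2. a single-qubit gate $V$ with at most two controls, whose target is $|0\rangle$ just *before* the gate on the branch where the controls are on;
3. the same, with the target $|0\rangle$ just *after* the gate.

Before their gates are decomposed, the SP+CSP protocol of [1] and the two-qubit-per-node protocol of [6] have this form. So does a unary loader followed by any classical reversible conversion to binary.

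**Theorem 4.3.** *With probability $1-o(1)$ over a Haar-random $|\psi\rangle$, every rotate-and-route circuit that prepares $|\psi\rangle$ exactly and without garbage has $\mathrm{WO}=\Omega(n^2)$.*

*Proof.* The phases of the $\psi_x$ are independent and uniform. Almost surely, then, the amplitudes are nonzero and satisfy no nontrivial relation $\prod_x\psi_x^{c_x}=1$ with integer exponents. Also $\Pr[|\psi_x|^2>t]=(1-t)^{N-1}$, so with probability $1-o(1)$ all $|\psi_x|^2\le2n/N$.

Draw $x$ with probability $|\psi_x|^2$, set the ancillas to 0, and run the circuit backwards classically. For a gate of type 1, invert the permutation. For the other types, do nothing unless the controls are on. If they are on, set the target to 0 for type 2, and to a random bit $b$ with probability $|V_{0b}|^2$ for type 3.

By induction, the string at each time has the Born distribution of the quantum state at that time. We can therefore fix the random bits, at values of positive probability, so that the classical circuit has $Q$ no larger than the quantum one.

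Every backward run stays in the support of the quantum state, so it ends at the all-zero string. At each gate, the amplitude of the current string changes by a nonzero factor that depends only on the gate and its at most three incoming bits. Up to a global phase, $\psi_x$ is the product of these factors.

Suppose that $Q\le R^2/240$. On quiet inputs the rare gates see only zeros and contribute a fixed factor. The amplitudes of quiet inputs thus lie in a subgroup of $\mathbb C^\times$ with at most $8n^2\sqrt N+1$ generators. By multiplicative independence, there are at most that many quiet inputs. Their total probability is $O(n^3/\sqrt N)$, contradicting the lower bound of $0.9$. ∎

## 5 Applications

### 5.1 QRAM — A Quantum Advantage for Table Lookup

**Corollary 5.1.** *For every $f$, the query $|x\rangle\mapsto(-1)^{f(x)}|x\rangle$ has an exact unitary circuit of depth $O(n)$ on $O(N)$ qubits with $\mathrm{WO}=O(n\log n)$ on every input. This is optimal for almost all $f$. There is also such a circuit with $\mathrm{SO}\le n2^{O(\sqrt{\log n})}$.*

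*Proof.* Run version (b) or (c) of CONVERT backwards with $m=n$. Apply Z to each unary qubit $x$ with $f(x)=1$, and run CONVERT forwards. The backward run passes through the same states as a forward run on a valid input, so Lemma 3.1 applies to both halves. For optimality, apply the query to $|+\rangle^{\otimes n}$ and use Theorem 2.3. ∎

The table enters through a single layer of Z gates, so it can be updated without rewiring. To read $f(x)$ into a qubit $z$, query the function $zf(x)$ between two Hadamard gates on $z$.

Thus a quantum circuit can look up a classical address in a classical table while exciting $O(n\log n)$ wires. By Theorem 4.2, classical circuits need $\Theta(n^2)$ for almost every table. The advantage concerns the excitations in the circuit. It does not remove the cost of actively driving exponentially many gates, which is discussed in [8, 17].

### 5.2 Noisy Hardware — Loss and Dephasing

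Suppose that after every layer, each qubit passes independently through a channel that has $\mathrm{diag}(1,1-\gamma)$ among its Kraus operators. This includes amplitude damping with loss probability $\lambda$, where $1-\gamma=\sqrt{1-\lambda}$. It also includes phase flips with probability $\gamma/2$, and compositions of the two.

**Corollary 5.2.** *Under this noise, without error correction, every $n$-qubit state can be prepared with infidelity $O(\gamma n\log n)$ adaptively, and at most $\gamma n^{1+o(1)}$ unitarily. A QRAM query can be made unitarily with infidelity at most $\gamma n^{1+o(1)}$ on every input.*

*Proof.* The noisy output, including the record of outcomes, is $|\Phi'\rangle\langle\Phi'|$ plus a positive operator. Here $\Phi'$ is the vector of Lemma 2.1, with $\mu\le\mathrm{SO}$. The fidelity is therefore at least $|\langle\Phi|\Phi'\rangle|^2\ge1-4\gamma\,\mathrm{SO}$. Apply Theorem 3.2 and Corollary 5.1. ∎

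For these channels, this improves the $O(\gamma n^2)$ guarantees of [5, 6] by almost a factor of $n$. Those guarantees also cover noise that excites empty qubits, which ours does not.

## References

[1] K. Gui, A. M. Dalzell, A. Achille, M. Suchara, F. T. Chong. Spacetime-efficient low-depth quantum state preparation with applications. *Quantum* 8, 1257 (2024).

[2] X. Sun, G. Tian, S. Yang, P. Yuan, S. Zhang. Asymptotically optimal circuit depth for quantum state preparation and general unitary synthesis. *IEEE Trans. CAD* 42 (2023).

[3] P. Yuan, S. Zhang. Optimal (controlled) quantum state preparation and improved unitary synthesis by quantum circuits with any number of ancillary qubits. *Quantum* 7, 956 (2023).

[4] V. Giovannetti, S. Lloyd, L. Maccone. Quantum random access memory. *Phys. Rev. Lett.* 100, 160501 (2008).

[5] C. T. Hann, G. Lee, S. M. Girvin, L. Jiang. Resilience of quantum random access memory to generic noise. *PRX Quantum* 2, 020311 (2021).

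[6] X.-M. Zhang. Practical and optimal preparation of general quantum state with exponentially improved robustness. arXiv:2411.02782.

[7] G. De Riso, G. Catalano, S. Lloyd, V. Giovannetti, D. De Santis. Technical analysis of the resource-efficient quantum walkers quantum random access memory. arXiv:2609.40020.

[8] S. Jain, A. M. Dalzell, C. T. Hann. Scalable passive QRAM. arXiv:2610.03700.

[9] K. Dinesh, S. Otiv, J. Sarma. New bounds for energy complexity of Boolean functions. arXiv:1808.07199.

[10] H. Buhrman, M. Folkertsma, B. Loff, N. M. P. Neumann. State preparation by shallow circuits using feed forward. *Quantum* 8, 1552 (2024).

[11] C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.* 18, 766 (1989).

[12] J. Blocki, B. Holman, S. Lee. The parallel reversible pebbling game: analyzing the post-quantum security of iMHFs. arXiv:2110.04191.

[13] C. Gidney. Spooky pebble games and irreversible uncomputation. Blog post (2019). See also N. Kornerup, J. Sadun, D. Soloveichik, arXiv:2110.08973.

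[14] J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A* 92, 052331 (2015).

[15] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 167 (1968). For patterns that include zeros, see R. Pollack, M.-F. Roy, *C. R. Acad. Sci. Paris* 316, 573 (1993).

[16] S. Johri et al. Nearest centroid classification on a trapped ion quantum computer. *npj Quantum Inf.* 7, 122 (2021).

[17] S. Jaques, A. G. Rattew. QRAM: a survey and critique. arXiv:2305.10310.

## A Circuit Implementations

### A.1 FOLD

Let $J\subset I$ be sets of bit positions with $|I\setminus J|=L$. Let $\Lambda$ be the $\mathbb F_2$-linear map that sends $e_x$ to $e_{x|_J}$. FOLD acts on the two corresponding unary registers as

$$|s\rangle|t\rangle\mapsto|s\rangle|t\oplus\Lambda s\rangle .$$

We bound its cost when $s$ and $t$ have Hamming weight at most one. If $J$ is empty, the target is a single qubit and $\Lambda s$ is the parity of $s$.

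Use a chain of unary registers $R_0,\dots,R_L$, each with one label bit fewer than the one before. The source is $R_0$ and the target is $R_L$. The interior registers start empty and contain fewer than $2^{|I|}$ qubits in total. *Move $j$* adds to each qubit of $R_j$ the two qubits of $R_{j-1}$ whose labels extend its own. It consists of two layers of CNOTs and is its own inverse.

**Version (a).** Make moves $1,\dots,L$. After each move $j\ge2$, measure every qubit of $R_{j-1}$ in the $X$ basis and reset it. That register holds a linear function $\Lambda's$ of $s$. An outcome $z$ therefore multiplies the state by a constant times

$$(-1)^{z\cdot\Lambda's}=(-1)^{(\Lambda'^{\mathsf T}z)\cdot s}.$$

A final layer of classically controlled Z gates on $R_0$ removes all these signs. There are $O(1)$ excitations at any time, so $\mathrm{SO}=O(L)$.

**Version (b).** Make moves $1,\dots,L$ and then $L-1,\dots,1$. Each move acts on $O(1)$ excitations, so $\mathrm{WO}=O(L)$.

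**Version (c).** We use a parallel form of Bennett's pebbling strategy [11]. Bounds of this type appear in [12], and we give the schedule in full.

Fix an integer $b\ge2$. For a chain of length $b^h$, we construct a schedule $\Pi_h$ of $2b^h-1$ time steps, each consisting of moves on disjoint registers. It implements FOLD, uses the source only as a control, and touches the target only at step $b^h$. The schedule $\Pi_0$ is a single move.

To build $\Pi_{h+1}$, divide the chain into segments $0,\dots,b-1$ of length $b^h$. Start $\Pi_h$ on segment $i$ at step $ib^h+1$. Segment $i$ touches its last register only at step $(i+1)b^h$, just before segment $i+1$ starts, so there are no conflicts. The target is first touched at step $b^{h+1}$, and no other move occurs at that step. Stop there, and undo the preceding $b^{h+1}-1$ steps in reverse order. This empties the interior and leaves the target updated.

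Let $s_h$ be the largest number of interior registers occupied at once in $\Pi_h$. At most two segments run at any time, and there are $b-1$ registers between segments. So $s_0=0$ and $s_{h+1}\le2s_h+b-1$, which gives $s_h\le b2^h$.

For $L\ge2$, choose $h=\lceil\sqrt{\log L}\rceil$ and $b=\lceil L^{1/h}\rceil$. Since $L^{1/h}\ge2^{h-2}$,

$$L\le b^h\le L\exp\!\big(hL^{-1/h}\big)=O(L),\qquad s_h=O\big(4^{\sqrt{\log L}}\big).$$

Pad the chain to length $b^h$ with moves that simply copy a register on $J$. This adds $O(L2^{|J|})=O(2^{|I|})$ qubits. The depth is $O(L)$, and each occupied interior register holds one excitation. Hence $\mathrm{SO}=O(\kappa L)$.

### A.2 CASCADE

Start from an $\ell$-bit unary register and run $\lceil\log\ell\rceil$ rounds. The first round treats the source register, and each later round treats the registers created in the round before. Each such register with more than one label bit is folded onto two fresh registers, one for each half of its label. The two FOLDs from the same register run in succession, and different registers are treated in parallel. At the end every bit $x_j$ has a one-bit unary register, whose qubit labelled 1 holds $x_j$.

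Round $i$ contains at most $2^i$ FOLDs, each with $L=O(\ell2^{-i})$, and it has depth $O(\ell2^{-i})$. Apart from the interiors of these FOLDs, $O(2^i)$ registers are occupied, with one excitation each. The round therefore has $\mathrm{WO}=O(\ell)$ in version (b) and $\mathrm{SO}=O(\kappa\ell)$ in version (c). Summing over rounds gives the entries of Table 2. The first round uses $O(2^\ell)$ qubits, and all later rounds together use $O(\ell2^{\lceil\ell/2\rceil})=O(2^\ell)$.
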